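# Calibration of normal prediction intervals for account level Monte Carlo models: converse theorems and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baynes, Cotter, Russell, Ryan and Waite forecast the total collections from a portfolio by simulating each account a few times. They attach a normal prediction interval built from a sum of sample variances, and give sufficient conditions for it to be calibrated, that is, asymptotically correct at every level. We ask how far these conditions can be weakened. The units of the population, which are accounts or blocks of accounts, are independent but may have arbitrary distributions.

For bounded realisation numbers, we show that calibration is equivalent to a Lindeberg-type condition that needs no moments. In this case every population of $N$ units also has a coverage error of at least $c/N$ at some level, and this order is attained. For unbounded realisation numbers, calibration still forces the variance estimate to concentrate in three cases: the realisation numbers are comparable, the kurtoses are bounded, or the population consists of regular accounts and one block. With two blocks this fails. We construct a calibrated population whose prediction error is not asymptotically normal and whose variance estimate has a Pareto limit.

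## 1 Introduction

Portfolios of non-performing loans are so large that each account can be simulated only a few times. Baynes et al. [1] showed that useful prediction intervals are nevertheless available, because the errors in many crude variance estimates average out. Their theorem assumes that the independent accounts have bounded kurtosis and that their variances are not too dispersed. The block of dependent accounts must either be negligible, or be nearly normal and simulated many times.

These assumptions matter in the application. The same paper reports accounts of very high kurtosis, and later allows a separate dependent block in each portfolio. It is therefore natural to ask whether the interval can be valid for some other reason. A studentised statistic might be normal even though its numerator is not and its denominator stays random.

For Student's statistic from a single distribution, Giné, Götze and Mason [2] ruled this out. Self-normalised sums of heterogeneous variables were studied by Shao [3], and Li et al. [4] have recently given necessary and sufficient conditions for independent triangular arrays. In those results the normaliser is computed from the summands themselves. Here the numerator contains outcomes that the normaliser never sees, so they do not apply. For stratified samples, the studentised limit theorem of Bickel and Freedman [5] gives sufficient conditions, as does [1]. Lower bounds on the error of normal approximation are known for ordinary sums [6] and for the one-sample Student statistic [7]. We know of no converse or lower bound for the interval of [1].

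We make three contributions. First, for bounded realisation numbers we find the order of the average coverage error and deduce an exact criterion for calibration. Second, for arbitrary realisation numbers we identify two possible defects of the variance estimate, and prove that a calibrated population has either neither of them or both. Third, we show that the two defects can cancel exactly, at all levels at once.

Our starting point is the exchangeability of the true outcome with its simulations. Saw, Yang and Mo [8] used this device for a single sample, and it resembles Efron's conditioning argument for symmetric variables [9].

Section 2 sets out the model. Section 3 treats bounded realisation numbers and Section 4 treats general ones. The counterexample is in Section 5, followed by a discussion in Section 6. Proofs are given in the appendices.

## 2 Forecasting model

### 2.1 Model overview

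A population consists of $N$ independent *units*. A unit is either an independent account or a whole dependent block. For unit $i$, the true total $X_i^{(0)}$ and the simulated totals $X_i^{(1)},\dots,X_i^{(R_i)}$ are independent and identically distributed. The realisation numbers $R_i\ge2$ are non-random. No moments are assumed unless stated.

Let $\bar X_i$ and $\hat\sigma_i^2$ be the sample mean and unbiased sample variance of the simulations. Put
$$
s_i=X_i^{(0)}-\bar X_i,\qquad \hat v_i=(1+1/R_i)\hat\sigma_i^2,\qquad S=\sum_i s_i,\qquad \hat V=\sum_i\hat v_i .
$$

### 2.2 Prediction intervals

The interval of [1], with variances estimated by their Method 1, is
$$
\sum_i\bar X_i\ \pm\ z\sqrt{\hat V}. \tag{1}
$$
Its nominal level is $2\Phi(z)-1$. Its coverage is $C(z)=P(T^2\le z^2)$, where $T^2=S^2/\hat V$. Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$. The largest coverage error is
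$$
\Delta=\sup_{z>0}\,|2\Phi(z)-1-C(z)|.
$$

Limits are taken along a sequence of populations indexed by $n$, in which everything may depend on $n$. We call the sequence *calibrated* if $C(z)\to2\Phi(z)-1$ for every $z>0$. Equivalently $\Delta\to0$, or $T^2\overset{d}{\to}Z^2$, where $Z$ always denotes a standard normal variable.

A set $\mathcal I$ of accounts with variances $\sigma_i^2$ is *regular* if $|\mathcal I|\to\infty$, their kurtoses are at most a fixed $\kappa$, and
$$
\sum_{i\in\mathcal I}\sigma_i^4\le\frac{1+\gamma^2}{|\mathcal I|}\Big(\sum_{i\in\mathcal I}\sigma_i^2\Big)^2
$$
for a fixed $\gamma$. This corresponds to conditions (R1)–(R3) of [1].

### 2.3 The pooled variance

The analysis uses the variance estimate that would be available after the true outcomes were revealed:
$$
v_i=\frac1{R_i^2}\sum_{0\le k<l\le R_i}\big(X_i^{(k)}-X_i^{(l)}\big)^2,\qquad V=\sum_iv_i. \tag{2}
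$$
Thus $v_i$ is $1+1/R_i$ times the sample variance of all $R_i+1$ values. Define
$$
w_i=\frac{v_i}V,\qquad u_i=\frac{s_i}{\sqrt V},\qquad \rho=E\sum_iw_i^2,\qquad \pi_0=P(V=0).
$$
One may read $1/\rho$ as the effective number of units. The probability $\pi_0$ is zero as soon as one unit has a continuous distribution.

## 3 Error analysis for bounded realisation numbers

Consider the shortfall in coverage, averaged over the levels with a Rayleigh weight:
$$
A_\lambda=\int_0^\infty\{2\Phi(z)-1-C(z)\}\,2\lambda ze^{-\lambda z^2}\,dz .
$$

**Theorem 1.** *For each $R\ge2$ there are positive constants $\lambda,c,c'$, depending only on $R$, such that every population with $\max_iR_i\le R$ satisfies*
$$
c\rho-\pi_0\ \le\ A_\lambda\ \le\ c'\rho,\qquad\qquad \Delta\ \ge\ c(\rho+\pi_0)\ \ge\ \frac cN .
$$

When $\pi_0=0$, the average shortfall is therefore positive and of exact order $\rho$, whatever the distributions of the units. In particular the interval cannot then be conservative at all levels.

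The order $1/N$ is sharp. For identical normal units with $R_i=R$, the statistic is Student's with $N(R-1)$ degrees of freedom, so $\Delta=O(1/N)$. For regular accounts with bounded realisation numbers and no block, Lemma 5 below gives $|A_\lambda|=O(1/N)$. This agrees, in an averaged sense, with the high accuracy that [1] observed in small populations.

The lower bound leads to an exact criterion. Write $d_i=X_i^{(1)}-X_i^{(2)}$, and consider the following condition.

**(L)** There are constants $b_n>0$ such that
$$
\sum_iP(|d_i|>\epsilon b_n)\to0\ \text{ for every }\epsilon>0,\qquad \liminf_n\sum_iE\min(d_i^2/b_n^2,1)>0 .
$$

**Theorem 2.** *Suppose that the realisation numbers are bounded uniformly in $i$ and $n$. Then calibration, the convergence $\rho+\pi_0\to0$, and condition* (L) *are equivalent.*

Condition (L) does not involve the $R_i$. Hence a population that is not calibrated with two realisations per unit is not calibrated with any bounded allocation.

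As an illustration, let each account pay a fixed sum with probability $p_n\le1/2$ and nothing otherwise. Then (L) holds exactly when $Np_n\to\infty$, whereas a kurtosis bound requires $p_n$ to stay away from zero.

## 4 Asymptotic results for general realisation numbers

The optimised allocation in [1] makes $R_i$ proportional to $\sigma_i$, so the realisation numbers need not be bounded. Two defects must then be distinguished. Put
$$
\rho_M=E\sum_{i:R_i\le M}w_i^2,\qquad H(K)=\sum_iE\big[u_i^2\,1\{u_i^2>K\}\big].
$$
The first measures the weight of individual units that are simulated only a few times. The second measures variance coming from large, rare outcomes, which appear in a long simulation but seldom in the true collections. Informally, the first defect lowers the coverage and the second raises it.

**Theorem 3.** *For any calibrated sequence, the following are equivalent.*

- (a) *There are constants $b_n>0$ with $\hat V/b_n^2\overset{p}{\to}1$.*
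- (b) *$\rho_M\to0$ for every $M$.*
- (c) *$\lim_{K\to\infty}\limsup_nH(K)=0$.*

It is thus enough to exclude one of the two defects.

**Corollary 1.** *Suppose that one of the following holds.*

- (i) *The ratio $\max_iR_i/\min_iR_i$ is bounded.*
- (ii) *For some fixed $M_0$ and $\kappa$, every non-constant unit with $R_i>M_0$ has kurtosis at most $\kappa$.*
- (iii) *The population consists of regular accounts $\mathcal I$ and one block $\mathcal D$ with an arbitrary distribution.*

*Then the sequence is calibrated if and only if, for some constants $b_n>0$,*
$$
\hat V/b_n^2\overset{p}{\to}1\qquad\text{and}\qquad |S|/b_n\overset{d}{\to}|Z| . \tag{3}
$$
*In case* (iii) *with $R_{\mathcal D}$ bounded, it is calibrated if and only if $d_{\mathcal D}^2/\sum_{i\in\mathcal I}\sigma_i^2\overset{p}{\to}0$.*

The last statement shows that the alternative in [1] between a negligible block and a heavily simulated one is unavoidable for interval (1). No shape of the block's distribution can compensate for a bounded number of realisations.

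## 5 A counterexample with two dependent blocks

It is tempting to conjecture that (3) is always necessary. In fact case (iii) does not extend even to two blocks.

**Theorem 4.** *There is a calibrated sequence of populations, each consisting of regular accounts and two blocks of finite variance, for which $(S,\hat V)\overset{d}{\to}(S_\infty,D)$. Here $S_\infty$ and $D$ are independent, $S_\infty$ has density $\tfrac14(3+x^2)\phi(x)$ with $\phi$ the standard normal density, and*
$$
P(D>x)=x^{-2}\qquad(x\ge1).
$$
*In particular, neither statement in* (3) *holds for any choice of $b_n$.*

The $n$th population is as follows.

| Units | Distribution of each total | Realisations |
|---|---|---|
| $n$ accounts | $N(0,1/(6n))$ | $2$ |
| Block 1 | $N(0,1/3)$ | $2$ |
| Block 2 | $B/2+\varepsilon\sqrt{nJ(1/n)}$ | $n$ |

Here $B$ has density $x^2\phi(x)$, $\varepsilon$ is a fair random sign, and $J$ is an increasing Lévy process, all independent. Block 1 contributes a term $\chi_1^2/2$ to $\hat V$. The process $J$ is chosen so that the rare outcomes in Block 2 complete this term to a Pareto variable. The main step of the proof is to show that such a process exists.

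The example can be made bounded and non-negative. Truncate each unit so far out that, with probability tending to one, no draw is affected, and then add a constant.

## 6 Discussion

For bounded realisation numbers, condition (L) is the weakest possible assumption for calibration of interval (1), and the largest coverage error cannot be of smaller order than $1/N$. In the one-block setting of [1], the variance estimate must concentrate if the interval is to be calibrated. With two blocks, even perfect limiting coverage at every level does not show that it concentrates.

Three restrictions should be noted. The results concern all levels together, or an average over levels, so they do not exclude correct coverage at a single level by coincidence. The constants in Theorem 1 are not explicit. Finally, the blocks in Theorem 4 belong to the general framework of Section 2, and we do not claim that they arise from the particular payment model of [1].

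## A Proof of Theorem 1

Let $\mathcal G$ be generated by the unordered samples $\{X_i^{(0)},\dots,X_i^{(R_i)}\}$, and write $E_{\mathcal G}$ and $\operatorname{Var}_{\mathcal G}$ for conditional moments. Define
$$
W=\sum_iu_i,\qquad q_i=\frac{u_i^2-w_i}{R_i-1},\qquad Q=\sum_iq_i,\qquad \tau=\sum_iw_i^2,\qquad \omega=\sum_i\frac{\operatorname{Var}_{\mathcal G}(u_i^2)}{R_i-1}.
$$
All of these vanish when $V=0$, as does $T^2$.

**Lemma 1.** *Given $\mathcal G$, on $\{V>0\}$, the $u_i$ are independent with mean zero and variance $w_i$. Moreover $u_i^2\le R_iw_i$, $|q_i|\le w_i$, and*
$$
\hat V=V(1-Q),\qquad T^2\ge W^2(1+Q),\qquad E_{\mathcal G}[W^2(1+Q)]=1+\omega .
$$

*Proof.* Given $\mathcal G$, the true outcome is a uniform choice among the $R_i+1$ values, independently across units. Also $s_i$ is $1+1/R_i$ times its deviation from the mean of those values. Hence $E_{\mathcal G}s_i=0$ and $E_{\mathcal G}s_i^2=v_i$.

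The updating formula for a sum of squares gives
$$
R_iv_i=(R_i-1)\hat v_i+s_i^2. \tag{4}
$$
This yields the two bounds and $\hat V=V(1-Q)$. Since $|Q|\le1$ and $(1-Q)(1+Q)\le1$, the inequality for $T^2$ follows, including when $\hat V=0$. Finally, independence gives $E_{\mathcal G}[W^2Q]=\sum_iE_{\mathcal G}[u_i^2q_i]=\omega$. ∎

The variance of $u_i^2$ can vanish for particular samples, but not on average.

**Lemma 2.** *For each $M$ there is $c_M>0$ such that $E\operatorname{Var}_{\mathcal G}(u_i^2)\ge c_MEw_i^2$ whenever $R_i\le M$.*

*Proof.* For a list $y$ of $R_i+1$ numbers, let $v(y)$ and $g(y)$ be the mean and variance of $s_i^2$ under a uniform choice of the true outcome. The function $g$ is continuous, translation invariant and homogeneous of degree four. It vanishes only if $y$ is constant or takes two values equally often.

Take $R_i+2$ numbers with range $d>0$, and let $y^{(l)}$ be the list with the $l$th number deleted. Some $y^{(l)}$ is non-constant. If it takes two values equally often, each occurs at least twice. In that case, replace one of its entries that differs from the deleted number by the deleted number. The new list has $g>0$.

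Thus $\max_lg(y^{(l)})>0$, and compactness gives $\max_lg(y^{(l)})\ge cd^4$ with $c>0$ depending only on $M$. Since $v(y^{(l)})\le d^2$, for every $x\ge0$ we have
$$
\sum_l\frac{g(y^{(l)})}{\{v(y^{(l)})+x\}^2}\ \ge\ \frac{cd^4}{(d^2+x)^2}\ \ge\ \frac{c\,v(y^{(1)})^2}{\{v(y^{(1)})+x\}^2}.
$$
This also holds when $d=0$. Apply it to $R_i+2$ independent draws from unit $i$, with $x=\sum_{j\ne i}v_j$. Taking expectations gives $(R_i+2)E\operatorname{Var}_{\mathcal G}(u_i^2)\ge cEw_i^2$. ∎

In the rest of this appendix $R_i\le R$, and implied constants depend only on $R$.

**Lemma 3.** *On $\{V>0\}$, for all real $t$,*
$$
E_{\mathcal G}\cos tW=e^{-t^2/2}+O\{(t^4+t^6)\tau\},\qquad E_{\mathcal G}[Q\cos tW]=-\tfrac12t^2\omega+O(t^4\tau).
$$

*Proof.* Let $\alpha_j$ and $\beta_j$ be the real and imaginary parts of the conditional characteristic function of $u_j$ at $t$. Taylor's theorem and Lemma 1 give
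$$
\alpha_j=e^{-t^2w_j/2}+O(t^4w_j^2),\qquad \beta_j=O(|t|^3w_j^{3/2}).
$$
By the Cauchy–Schwarz inequality $\sum_jw_j^{3/2}\le\sqrt\tau$, so $\beta:=\sum_j|\beta_j|=O(|t|^3\sqrt\tau)$.

Consider any product of these characteristic functions over distinct indices. By induction on the number of factors, its imaginary part is at most $\beta$ in modulus, and its real part is within $\beta^2$ of the corresponding product of the $\alpha_j$. The first statement follows.

Let $\Pi_i$ be the product over $j\ne i$. Then
$$
E_{\mathcal G}[q_i\cos tW]=E_{\mathcal G}[q_i\cos tu_i]\operatorname{Re}\Pi_i-E_{\mathcal G}[q_i\sin tu_i]\operatorname{Im}\Pi_i .
$$
In the first term, $E_{\mathcal G}[q_i\cos tu_i]=-\tfrac12t^2E_{\mathcal G}[q_iu_i^2]+O(t^4w_i^3)$, where $0\le E_{\mathcal G}[q_iu_i^2]\le w_i^2$. Also $|\Pi_i|\le1$ and $|\operatorname{Re}\Pi_i-1|\le t^2/2$. The second term is at most $|t|w_i^{3/2}\beta$ in modulus. Summing over $i$ proves the second statement. ∎

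*Proof of Theorem 1.* By Fubini's theorem, $A_\lambda=(1+2\lambda)^{-1/2}-Ee^{-\lambda T^2}$. Let $0<\lambda\le1$ and work first on $\{V>0\}$. We use the identities
$$
e^{-\lambda x^2}=E\cos(\sqrt{2\lambda}\,Zx),\qquad \lambda x^2e^{-\lambda x^2}=\tfrac12E\big[(1-Z^2)\cos(\sqrt{2\lambda}\,Zx)\big].
$$
Integrating Lemma 3 at $t=\sqrt{2\lambda}\,Z$ gives
$$
E_{\mathcal G}e^{-\lambda W^2}=(1+2\lambda)^{-1/2}+O(\lambda^2\tau),\qquad E_{\mathcal G}\big[\lambda QW^2e^{-\lambda W^2}\big]=\lambda\omega+O(\lambda^2\tau).
$$
Since $1+Q\ge0$,
$$
\big|e^{-\lambda W^2(1+Q)}-e^{-\lambda W^2}(1-\lambda QW^2)\big|\le\tfrac12\lambda^2W^4Q^2 .
$$
Hoeffding's inequality and the bounds in Lemma 1 give $E_{\mathcal G}W^8=O(1)$ and $E_{\mathcal G}Q^4=O(\tau^2)$. Hence $E_{\mathcal G}[W^4Q^2]=O(\tau)$, and
$$
E_{\mathcal G}e^{-\lambda W^2(1+Q)}=(1+2\lambda)^{-1/2}-\lambda\omega+O(\lambda^2\tau). \tag{5}
$$
Considering $Q\le1/2$ and $Q>1/2$ separately, we also have
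$$
0\le e^{-\lambda W^2(1+Q)}-e^{-\lambda T^2}\le2W^2Q^2+4Q^2. \tag{6}
$$
The right side of (6) has conditional mean $O(\tau)$.

The event $\{V=0\}$ contributes between $-\pi_0$ and $0$ to $A_\lambda$. As $\omega\le\tau$, equations (5) and (6) give $A_\lambda\le c'\rho$. They also give
$$
A_\lambda\ge\lambda E\omega-O(\lambda^2\rho)-\pi_0 .
$$
By Lemma 2, $E\omega\ge c_R\rho/(R-1)$. Choosing $\lambda$ small in terms of $R$ yields $A_\lambda\ge c\rho-\pi_0$.

Finally $\Delta\ge A_\lambda$, and letting $z\to0$ shows that $\Delta\ge\pi_0$. After decreasing $c$ we obtain $\Delta\ge c(\rho+\pi_0)$. Since $\tau\ge1/N$ on $\{V>0\}$, we have $\rho+\pi_0\ge1/N$. ∎

## B Proof of Theorem 2

The next lemma allows arbitrary realisation numbers. Put $\zeta=\sum_iEu_i^4/(R_i+1)$. By Lemma 1, $Eu_i^4\le R_iEw_i^2$, so $\zeta\le\rho$.

**Lemma 4.** *If $\zeta+\pi_0\to0$, there are constants $b_n>0$ such that $V/b_n^2\overset{p}{\to}1$ and $\hat V/b_n^2\overset{p}{\to}1$.*

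*Proof.* Once $\pi_0<1/2$, we can choose $b_n$ so that $f(x)=x/(x+b_n^2)$ satisfies $Ef(V)=1/2$.

We use the Efron–Stein inequality [10, Theorem 3.1]. If $F$ is a bounded function of independent variables, and $F_j$ is a bounded function of all but the $j$th, then $\operatorname{Var}F\le\sum_jE(F-F_j)^2$.

By (4), $V-s_i^2/R_i$ is non-negative and does not depend on $X_i^{(0)}$. Moreover
$$
0\le f(V)-f(V-s_i^2/R_i)\le u_i^2/R_i .
$$
By symmetry, each of the $R_i+1$ draws from unit $i$ makes the same contribution. Therefore
$$
\operatorname{Var}f(V)\le\sum_i\frac{R_i+1}{R_i^2}Eu_i^4\le\tfrac94\zeta\to0 ,
$$
and $V/b_n^2\overset{p}{\to}1$. Since $EQ^2\le\sum_iEu_i^4/(R_i-1)^2\le3\zeta$, the same holds for $\hat V=V(1-Q)$. ∎

*Proof of Theorem 2.* Let $R$ bound the realisation numbers. Calibration implies $\rho+\pi_0\to0$ by Theorem 1. Conversely, if $\rho+\pi_0\to0$, Lemma 3 gives $E\cos tW\to e^{-t^2/2}$, so $W^2\overset{d}{\to}Z^2$. Also $EQ^2\le3\rho\to0$, and hence $T^2\overset{d}{\to}Z^2$.

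Now assume (L). By (2), $v_i$ is at most the largest squared difference within unit $i$. A union bound therefore gives $\max_iv_i/b_n^2\overset{p}{\to}0$. Put $Y=\sum_i\min(d_i^2/b_n^2,1)$. For every $\epsilon>0$,
$$
\operatorname{Var}Y\le\epsilon^2EY+\sum_iP(|d_i|>\epsilon b_n),
$$
so $Y/EY\overset{p}{\to}1$. As $V\ge b_n^2Y/R^2$, we obtain $\pi_0\to0$ and $\tau\le\max_iw_i\overset{p}{\to}0$. Thus $\rho\to0$.

Conversely, assume $\rho+\pi_0\to0$ and take $b_n$ from Lemma 4. Then $\max_iv_i/b_n^2\overset{p}{\to}0$, so $\max_i|d_i|/b_n\overset{p}{\to}0$. By independence this is the first part of (L). Also $\sum_i\min(v_i/b_n^2,1)\overset{p}{\to}1$, while (2) gives
$$
E\min(v_i/b_n^2,1)\le R^2\,E\min(d_i^2/b_n^2,1).
$$
Fatou's lemma gives the second part of (L). ∎

## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Calibration gives $\pi_0\le\Delta\to0$.

*(a) implies (b).* Permute the $R_i+1$ values within each unit uniformly and independently, and let $\hat V'$ and $Q'$ be the resulting versions of $\hat V$ and $Q$. Given $\mathcal G$, the variables $Q$ and $Q'$ are independent and identically distributed. Both $\hat V/b_n^2$ and $\hat V'/b_n^2$ tend to one in probability. Since $\hat V\le2V$,
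$$
|Q-Q'|\le2|\hat V-\hat V'|/\hat V\overset{p}{\to}0 .
$$
By bounded convergence,
$$
\sum_i\frac{E\operatorname{Var}_{\mathcal G}(u_i^2)}{(R_i-1)^2}=\tfrac12E(Q-Q')^2\to0 .
$$
Lemma 2 now gives (b).

*(b) implies (c).* Splitting $Q$ according to whether $R_i\le M$, for an integer $M$, gives $E|Q|\le\sqrt{2\rho_M}+2/M$. So $Q\overset{p}{\to}0$ and $W^2\overset{d}{\to}Z^2$. Since $EW^2=1-\pi_0\to1$, the variables $W^2$ are uniformly integrable.

Let $f(x)=\operatorname{sign}(x)(|x|-L)_+$. For all $x$ and $u$,
$$
u\{f(x+u)-f(x)\}\ge|u|(|u|-2L)_+ .
$$
Conditional independence gives $E[u_if(W-u_i)]=0$. Therefore
$$
E[Wf(W)]=\sum_iE\big[u_i\{f(W)-f(W-u_i)\}\big]\ge\tfrac12H(16L^2).
$$
The left side tends to zero as $L\to\infty$, uniformly in $n$. This proves (c).

*(c) implies (b).* Write $W=W'+W''$, where $W'$ is the sum of the variables $u_i1\{u_i^2\le K\}$, each centred given $\mathcal G$. Then $E(W')^4\le3+4K$ and $E(W'')^2\le H(K)$. Hence (c) gives
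$$
\lim_{L\to\infty}\limsup_nE(2W^2-L)_+=0 .
$$
By Lemma 1,
$$
1-\pi_0+E\omega=E[W^2(1+Q)]\le E\min(T^2,L)+E(2W^2-L)_+ .
$$
By calibration, the first term on the right tends to $E\min(Z^2,L)\le1$. Thus $E\omega\to0$, and Lemma 2 gives (b).

*(b) and (c) imply (a).* Using $u_i^2\le R_iw_i\le R_i$, we have $\zeta\le\rho_M+K/M+H(K)$. Letting $n$, $M$ and $K$ tend to infinity in that order gives $\zeta\to0$. Lemma 4 completes the proof. ∎

**Lemma 5.** *If a population contains a regular set $\mathcal I$ and $V_{\mathcal I}=\sum_{i\in\mathcal I}v_i$, then $V_{\mathcal I}/EV_{\mathcal I}\overset{p}{\to}1$ and $\pi_0+E\sum_{i\in\mathcal I}w_i^2=O(1/|\mathcal I|)$.*

*Proof.* We have $Ev_i=(1+1/R_i)\sigma_i^2$ and $Ev_i^2\le Es_i^4\le16\kappa\sigma_i^4$. Hence
$$
\delta:=\frac{\sum_{i\in\mathcal I}Ev_i^2}{(EV_{\mathcal I})^2}\le\frac{16\kappa(1+\gamma^2)}{|\mathcal I|}.
$$
Chebyshev's inequality gives the first claim, and also $P(V_{\mathcal I}<EV_{\mathcal I}/2)\le4\delta$. The complementary event contributes nothing to $\pi_0$ and at most $4\delta$ to $E\sum_{i\in\mathcal I}w_i^2$. ∎

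*Proof of Corollary 1.* Slutsky's theorem shows that (3) implies calibration, and that calibration together with (a) implies (3). So suppose that the sequence is calibrated. We must verify one of (a)–(c).

In case (ii), let $K\ge M_0$. Only non-constant units with $R_i>K$ contribute to $H(K)$, and we may assume that there are some. Let $V_K$ be the sum of their $v_i$, and put $m=EV_K$.

The sample variance of $r\ge3$ draws has variance at most $\kappa\sigma_i^4/r$, so $P(V_K<m/2)\le9\kappa/K$. This event belongs to $\mathcal G$, so it contributes at most its probability to $H(K)$. Its complement contributes at most
$$
\frac4{Km^2}\sum_{i:R_i>K}Es_i^4\le\frac{64\kappa}K .
$$
Thus (c) holds.

In the other cases, it suffices to find within every subsequence a further subsequence satisfying (b). In case (i), we can arrange that either $\max_iR_i$ is bounded or $\min_iR_i\to\infty$. In the first situation case (ii) applies, and in the second (b) is trivial. In case (iii), we can arrange that either $R_{\mathcal D}$ is bounded or $R_{\mathcal D}\to\infty$. In the first situation case (ii) applies, and in the second Lemma 5 gives (b).

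For the final statement, let $R_{\mathcal D}$ be bounded. Calibration gives $v_{\mathcal D}/V\overset{p}{\to}0$ by (b). Lemma 5 and (2) then give $d_{\mathcal D}^2/\sum_{i\in\mathcal I}\sigma_i^2\overset{p}{\to}0$.

Conversely, this condition makes $v_{\mathcal D}$ negligible relative to $EV_{\mathcal I}$. By (4), the same is true of $s_{\mathcal D}^2$ and $\hat v_{\mathcal D}$. For regular accounts, Lemmas 2 and 4 of [1] give
$$
\frac{\sum_{i\in\mathcal I}\hat v_i}{EV_{\mathcal I}}\overset{p}{\to}1,\qquad \frac{\sum_{i\in\mathcal I}s_i}{\sqrt{EV_{\mathcal I}}}\overset{d}{\to}Z .
$$
Hence (3) holds. ∎

## D Proof of Theorem 4

**Lemma 6.** *There is an increasing Lévy process $J$ with zero drift such that $J(1)+\chi_1^2/2$, with independent summands, has density $2(1+x)^{-3}$ on $(0,\infty)$.*

*Proof.* Thorin [11] proved that Pareto distributions are generalised gamma convolutions. As the support here starts at zero, the Laplace transform of the stated density is
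$$
\mathcal L(s)=\exp\Big\{-\int\log(1+s/y)\,U(dy)\Big\}
$$
for a positive measure $U$ on $(0,\infty)$. Its Lévy density is $k(x)/x$, where $k(x)=\int e^{-xy}U(dy)$. The Lévy density of $\chi_1^2/2$ is $e^{-x}/(2x)$. It therefore suffices to prove that
$$
k(x)\ge\tfrac12e^{-x}\qquad(x>0), \tag{7}
$$
and to give $J$ the difference of the two Lévy densities.

We first find the moments $m_j$ of $U$. With $a_j=(j+2)!/2$, Watson's lemma gives, as $s\to\infty$,
$$
\mathcal L(s)\sim2\sum_{j\ge0}(-1)^ja_js^{-j-1},\qquad -\mathcal L'(s)\sim2\sum_{j\ge0}(-1)^j(j+1)a_js^{-j-2}.
$$
So $\int U(dy)/(s+y)=-\mathcal L'(s)/\mathcal L(s)$ has an expansion to every order in $1/s$. Successive applications of monotone convergence show that every $m_j$ is finite and that the coefficient of $s^{-j-1}$ is $(-1)^jm_j$. Comparing coefficients gives $\sum_{l=0}^jm_la_{j-l}=(j+1)a_j$, whence
$$
(m_0,\dots,m_7)=(1,\ 3,\ 15,\ 99,\ 783,\ 7083,\ 71415,\ 789939).
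$$

Substituting these values shows that
$$
p(y)=y^4-27y^3+222y^2-600y+360
$$
is orthogonal under $U$ to $1,y,y^2,y^3$. Sign changes locate its zeros $y_1,\dots,y_4$ in $(0.82,0.83)$, $(3.70,3.71)$, $(8,9)$ and $(14,15)$. The Gauss quadrature rule at these nodes integrates polynomials of degree at most seven exactly. Its weights are non-negative and equal
$$
\eta_j=\int\frac{p(y)\,U(dy)}{(y-y_j)p'(y_j)}=\frac{y_j^3-24y_j^2+156y_j-240}{4y_j^3-81y_j^2+444y_j-600}.
$$
Bounding the numerator and denominator on the first two intervals gives $\eta_1>126/289>0.43$ and $\eta_2>59/137>0.43$.

Fix $x>0$. Let $h$ be the polynomial of degree at most seven that matches $y\mapsto e^{-xy}$ and its derivative at the four nodes. The Hermite remainder is $x^8e^{-x\xi}p(y)^2/8!$ for some real $\xi$, and so is non-negative. Consequently
$$
e^xk(x)\ge e^x\int h\,dU=\sum_j\eta_je^{(1-y_j)x}\ge0.43\,\big(e^{0.17x}+e^{-2.71x}\big).
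$$
Split the first exponential into sixteen equal parts and apply the arithmetic–geometric mean inequality. Since $16\times0.17>2.71$, the bracket is at least $17\cdot16^{-16/17}>1.2$. This proves (7). ∎

*Proof of Theorem 4.* Take the populations of Section 5, with $J$ from Lemma 6. The density in that lemma has mean one, so $EJ(1)=1/2$. As $EB^2=3$, Block 2 has mean zero and variance $5/4$.

The accounts are regular. They contribute an $N(0,1/4)$ variable to $S$, and their contribution to $\hat V$ tends to $1/4$ in probability. Block 1 contributes an $N(0,1/2)$ variable to $S$ and an independent $\chi_1^2/2$ variable to $\hat V$.

For Block 2, let $\psi$ be the Laplace exponent of $J$. Zero drift gives $\psi(ns)/n\to0$ for each $s>0$, so $nJ(1/n)\overset{p}{\to}0$. The true outcome therefore converges in distribution to $B/2$. The mean of the $n$ simulations has variance $5/(4n)$ and tends to zero. Their mean square is
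$$
\frac1{4n}\sum_{l=1}^nB_l^2+\sum_{l=1}^nJ_l+\frac1{\sqrt n}\sum_{l=1}^nB_l\varepsilon_l\sqrt{J_l},
$$
where the $J_l$ are independent copies of $J(1/n)$. The first term tends to $3/4$. The second has the distribution of $J(1)$. The third has second moment $3/(2n)$.

The true outcome is independent of the simulations. Hence $(S,\hat V)$ converges in distribution to the independent pair
$$
S_\infty=\sqrt{3/4}\,Z+B/2,\qquad D=1+\chi_1^2/2+J(1).
$$
By Lemma 6, $P(D>x)=x^{-2}$ for $x\ge1$. The characteristic function of $B$ is $(1-t^2)e^{-t^2/2}$. That of $S_\infty$ is therefore $(1-t^2/4)e^{-t^2/2}$, which corresponds to the density $\tfrac14(3+x^2)\phi(x)$.

For every integer $j\ge0$, using $EZ^{2j+2}=(2j+1)EZ^{2j}$, we find
$$
ES_\infty^{2j}=\frac{j+2}2\,EZ^{2j},\qquad ED^{-j}=\frac2{j+2}.
$$
So the symmetric variable $S_\infty/\sqrt D$ has all the moments of $Z$, and is standard normal. Thus $T^2\overset{d}{\to}Z^2$, and the sequence is calibrated. Finally, $D$ is not constant and $|S_\infty|$ is not half-normal, so no rescaling gives either statement in (3). ∎
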